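# A Short Proof of the Multiscale SVD Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Little, Maggioni and Rosasco showed that about $k\log k$ noisy samples in a ball suffice to estimate the local covariance of an approximately $k$-dimensional measure in $\mathbb R^D$, together with its spectral gap and its principal $k$-plane. We give a short proof. Once the noisy center is fixed, the points in the ball are independent and bounded, so one matrix Bernstein inequality handles signal, curvature and noise together. The remaining bias is controlled by the concentration of one Gaussian norm. The resulting error bound is smaller than the original one and has no curvature terms. Two side conditions in the original statements are incorrect as printed; we give counterexamples and prove corrected versions.

## 1 Introduction

Multiscale SVD studies a point cloud through the covariance matrices of its points in balls of varying radius. Its main guarantee is due to Little, Maggioni and Rosasco [1, Theorems 1 and 2]; all numbered references to [1] are to the 2012 report. Both the samples and the center of the ball carry Gaussian noise, whose length may be a fixed fraction of the radius. The noise therefore helps decide which points are selected, and among the selected points it is neither Gaussian nor independent of the signal.

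The proof in [1] restores independence by passing to an unobservable point cloud. This takes a recentering step, estimates on spherical caps, and bounds on five exceptional sets. The covariance of that cloud is then analyzed through four block perturbations, with separate random matrix estimates for the blocks. We need none of these steps.

We keep the hypotheses, sample size, noise level and form of the failure probability in [1]. There are three qualifications, detailed in Section 4:

1. The printed upper limit on the scale for the spectral gap is too large. We use a condition implied by the one that the original proof actually derives.
2. The general theorem [1, Theorem 2] needs a relation between two of its confidence parameters.
3. In Theorem 1, one constant depends on a ratio $K$ of volume constants, which [1] treats as universal.

## 2 Local Covariances and Noise

Let $\widehat C$ be the observed covariance, and let $\Gamma$ be the covariance of one noisy sample conditioned to lie in the observed ball. We estimate $\widehat C-\Gamma$, and then compare $\Gamma$ with the noiseless covariance.

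**Sampling.** A distribution in a ball of radius $r$ has covariance of trace at most $r^2$. Measured against the eigenvalue scale $r^2/k$, its effective dimension is thus at most $k$, whatever $D$ is and however signal and noise depend on each other. This accounts for the sample size $k\log k$.

**Noise.** Suppose two points at distance $R$ each receive noise of covariance $\sigma^2I_D$. Their distance becomes $\sqrt{R^2+2\sigma^2D}$, up to a subgaussian error of size $\sigma$. So the noisy ball of radius $r$ and the clean ball of radius $\sqrt{r^2-2\sigma^2D}$ rarely disagree about a point, unless it lies in a shell of width about $\sigma$. The bias is then governed by the mass and second moment of this shell.

## 3 Setting and Main Results

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(y,R)$ for a closed ball. The eigenvalues of a symmetric matrix are $e_1\ge\dots\ge e_D$. Its gaps are $\Delta_i=e_i-e_{i+1}$, with $\Delta_D=e_D$. The letters $C,c$ denote positive universal constants that may change from line to line.

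### 3.2 Problem Setting

Let $2\le k<D$ and $\sigma>0$. Let $X$ have law $\mu$ on $\mathbb R^D$, and place the base point $z\in\operatorname{supp}\mu$ at the origin. Let $N,N_0$ be standard Gaussian vectors, with $X,N,N_0$ independent, and put
$$Y=X+\sigma N,\qquad \tilde Z=\sigma N_0 .$$
We observe $\tilde Z$ and, independently, $n$ independent copies of $Y$. Let $\widehat C$ be the empirical covariance of the copies in $B(\tilde Z,r)$, normalized by their number and set to $0$ if there are none.

Put $\sigma_0=\sigma\sqrt D$ and $\rho=\sqrt{r^2-2\sigma_0^2}$; this radius is called $r_=$ in [1]. Define
$$F(R)=\mu(B(0,R)),\qquad \Sigma_R=\operatorname{cov}(X\mid |X|\le R),$$
$$p=F(\rho),\qquad \Sigma=\Sigma_\rho,\qquad m=\mathbb E[X\mid |X|\le\rho],\qquad \epsilon^2=\frac{t^2k\log k}{np}.$$
We always assume $t\ge C$ and $\epsilon\le1$. Finally, $\Theta$ is the largest principal angle between the top $k$-dimensional eigenspaces of $\Sigma$ and $\widehat C$.

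### 3.3 Assumptions

Write $\lambda=\lambda_{\max}\in[1,\sqrt k]$. The following conditions refer to all $R\in(R_{\min},R_{\max})$.

**(A1)** There is an orthogonal projection $P=P_R$ of rank $k$ such that the top $k$ eigenvalues of $P\Sigma_RP$ lie in $[\lambda_{\min}^2,\lambda^2]\,R^2/k$, consecutive ones differ by at most $\delta^2R^2/k$, and $\|(I-P)\Sigma_R(I-P)\|\le\kappa^2R^4/k$.

**(A2)** $F(R')\le(R'/R)^{2k}F(R)$ for all $R'\ge R$.

**(A3)** $\mu(B(y,R))\le(1+|y|/R)F(R)$ for $|y|\le R_{\max}$.

**(A4)** $F(R)\ge v_0R^k$ for some $v_0>0$, and if $R>3\sigma_0$ then
$$\mu\{x: R^2+\sigma_0^2<|x|^2\le R^2+2\sigma_0^2\}\le Kv_0R^k .$$

All four follow from the assumptions in [1, §3.3]. Conditions (A2) and (A3) come from the two ratio bounds in [1, (3.6)]. In (A4), $v_0$ is $v_{\min}$ times the volume of the unit $k$-ball. The annulus bound comes from the first term of the series assumed there, with $K=e\sup_\xi C_\xi/v_{\min}$.

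We work at scales satisfying
$$R_{\min}+4\sigma_0+\frac r{6\sqrt k}<r<R_{\max}-\frac r{6\sqrt k},\qquad \kappa\rho\le\lambda. \tag{1}$$
In particular $\rho^2>\frac78r^2$, $\ \sigma_0^2<\rho^2/14$ and $\rho>r-\sigma_0$.

We record two consequences of the assumptions. First, (A2) makes $F$ continuous on $(R_{\min},R_{\max})$. Second, the two summands in
$$\Sigma_R=\Sigma_R^{1/2}P\Sigma_R^{1/2}+\Sigma_R^{1/2}(I-P)\Sigma_R^{1/2}$$
have the same spectra as $P\Sigma_RP$ and $(I-P)\Sigma_R(I-P)$. Weyl's inequality therefore gives
$$0\le e_i(\Sigma_R)-e_i(P\Sigma_RP)\le\kappa^2R^4/k\qquad(1\le i\le D). \tag{2}$$
Hence $\|\Sigma_R\|\le C\lambda^2\rho^2/k$ when $R\le2\rho$.

### 3.4 Main results

**Theorem 1** ($D$ large). *Assume (A1)–(A4) and (1). There is $c_*>0$, depending only on $\lambda,\epsilon,K$, with the following property. Let $C\le t\le c_*\sqrt D/k$ and*
$$\mathcal E=\frac{\lambda\epsilon\rho^2}{10k}.$$
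*Then, with probability at least $1-Ce^{-ct^2}$:*

*(i) $\Delta_k(\widehat C)$ is the largest gap of $\widehat C$, provided $(\lambda_{\min}^2-\delta^2-2\kappa^2\rho^2)\rho^2/k>4\mathcal E$;*

*(ii) $\|\widehat C-\Sigma-\sigma^2I\|\le\mathcal E$;*

*(iii) $\displaystyle\sin\Theta\le\frac{2k\mathcal E}{(\lambda_{\min}^2-\kappa^2\rho^2)\rho^2}$, provided $\kappa\rho<\lambda_{\min}$.*

Substituting the value of $\mathcal E$ into (i) gives the following, which contains [1, Corollary 1].

**Corollary 1.** *Put $2\gamma^2=\lambda_{\min}^2-\delta^2-\lambda\epsilon$. The proviso in (i) holds whenever $\kappa^2\rho^2\le\gamma^2$. If $\gamma^2\ge\lambda^2/16$, it holds whenever $\rho\le\lambda/(4\kappa)$.*

#### 3.4.1 Technical Results

The sampling estimate needs no geometry.

**Proposition 1.** *Let a random vector fall in a fixed ball of radius $r$ with probability $q>0$, and let $\Gamma$ be its covariance conditioned on this event. Draw $n$ independent copies, and let $\widehat\Gamma$ be the empirical covariance of those in the ball. For $\ell\ge1$ and $a=r^2\ell/(nq)$, with probability at least $1-Cke^{-\ell}$,*
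$$\|\widehat\Gamma-\Gamma\|\le C\sqrt{(\|\Gamma\|+r^2/k)\,a}+Ca .$$

*Proof.* See Appendix 6. ∎

For the bias, let $\tau\ge2$ and $d=C_0\sigma\tau$, where $C_0$ is a universal constant fixed in Appendix 7. Define the shell, its relative mass and its second moment by
$$T=\{x:\big||x|-\rho\big|\le d\},\qquad \eta=\frac{\mu(T)}p,\qquad \omega=\sup_{|u|=1}\frac1p\int_T\langle x-m,u\rangle^2\,d\mu,$$
and put
$$b=\omega+\eta\lambda^2\rho^2/k+\rho^2e^{-\tau^2}.$$

**Proposition 2.** *Assume (A1), (A2), (1), $\sigma k\le\rho$ and $\eta\le1/4$. Given $\tilde Z$, let $q$ be the probability that $Y\in B(\tilde Z,r)$, and let $\Gamma$ be the covariance of $Y$ conditioned on this event. With probability at least $1-e^{-\tau^2}$ over $\tilde Z$,*
$$q\ge p/2\qquad\text{and}\qquad\|\Gamma-\Sigma-\sigma^2I\|\le Cb .$$

*Proof.* See Appendix 7. ∎

To combine the two, fix such a $\tilde Z$ and apply Proposition 1 with $\ell=c_1t^2\log k$. Then $a\le3c_1\epsilon^2\rho^2/k$ and $\|\Gamma\|+r^2/k\le C(\lambda^2\rho^2/k+b)$. Using $\sqrt{ab}\le a+b$ and taking $c_1$ to be a small universal constant, we obtain
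$$\|\widehat C-\Sigma-\sigma^2I\|\le\frac{\lambda\epsilon\rho^2}{20k}+Cb. \tag{3}$$
For $t\ge C$ we have $\ell\geq1$ and $ke^{-\ell}\le2^{1-c_1t^2}$. So, under the hypotheses of Proposition 2, (3) holds with probability at least $1-e^{-\tau^2}-Ce^{-ct^2}$.

It remains to bound $b$. If $d\le\rho$, then $|x-m|\le3\rho$ on $T$, so
$$b\le10\rho^2\eta+\rho^2e^{-\tau^2}. \tag{4}$$
If $d\le\rho/(50k)$, then $\rho-d>R_{\min}$, and (A2) gives
$$\eta\le(1+d/\rho)^{2k}-(1-d/\rho)^{2k}\le6kd/\rho\le1/4. \tag{5}$$
These bounds already give the theorem for general $D$.

**Theorem 2.** *Assume (A1), (A2), (1) and $r>3\sigma k$, and let $s\ge1$. With probability at least $1-e^{-s^4}-Ce^{-ct^2}$, statements (i)–(iii) hold with*
$$\mathcal E=\frac{\lambda\epsilon\rho^2}{20k}+C\sigma kr\Big(s^2+\sqrt{\log\frac r{\sigma k}}\Big).$$

*Proof of Theorem 2.* Take $\tau^2=4s^4+\log(r/(\sigma k))$. If $d\le\rho/(50k)$, then (4) and (5) give $b\le C\sigma kr\tau$, and (ii) follows from (3). Otherwise $\sigma kr\tau\ge cr^2$. Then (ii) is trivial, since $\widehat C$ and $\Sigma+\sigma^2I$ both have norm at most $r^2$.

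We deduce (i) and (iii) using only (ii), (2) and $\sigma^2\le\mathcal E$. By Weyl's inequality,
$$\Delta_k(\widehat C)\ge(\lambda_{\min}^2-\kappa^2\rho^2)\frac{\rho^2}k-2\mathcal E,\qquad \Delta_i(\widehat C)\le(\delta^2+\kappa^2\rho^2)\frac{\rho^2}k+2\mathcal E\quad(i\ne k).$$
This proves (i). For (iii), let $g=(\lambda_{\min}^2-\kappa^2\rho^2)\rho^2/k$. We may assume $\mathcal E\le g/2$, as the claim is trivial otherwise. Then $e_k(\Sigma)-e_{k+1}(\widehat C-\sigma^2I)\ge g/2$, and the Davis–Kahan theorem gives $\sin\Theta\le2\mathcal E/g$. ∎

Theorem 2 implies Theorem 1 if $c_*$ may depend on $k$. To make $c_*$ independent of $k$ we must improve (4), which allows the whole shell to lie in one direction.

**Proposition 3.** *Assume (A1)–(A3), (1), $k\ge36$ and $\rho=1$. If $d\le1/(50k)$ and $F\big(1+\frac1{6\sqrt k}\big)\ge2p$, then $\omega\le C\lambda^2\sqrt{d/k}$.*

*Proof.* See Appendix 8. ∎

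*Proof of Theorem 1.* Rescale so that $\rho=1$. Let $\theta$ be a small universal multiple of $\epsilon$, and take $\tau^2=t^2+\log(k/\theta)$. For small $c_*$, the condition $t\le c_*\sqrt D/k$ gives $\sigma k\le1$, $\ \sigma^2\le\mathcal E$ and
$$d\le c'\sigma_0\frac{\sqrt{\log k}}k, \tag{6}$$
where $c'\le1$ depends only on $c_*,\theta$ and tends to $0$ with $c_*$. By (3) and the last paragraph of the previous proof, it suffices to show that $\eta\le1/4$ and $b\le2\theta/k$.

If $\eta\le\theta/(10k)$, this follows from (4). Let $k_0=k_0(\lambda,\epsilon,K)$ be large. By (5) and (6), we can choose $c_*$ so that this case covers all $k\le k_0$.

Suppose then that $k>k_0$ and $\eta>\theta/(10k)\ge k^{-2}$. By (5) and (6), $\sigma_0\ge d\ge k^{-3}/6$. On $T$ we have $\big||x|^2-1\big|<3d$. So $T$ is covered by the annuli of (A4) with
$$R^2=1+3d-(j+2)\sigma_0^2,\qquad j\in\mathbb Z,\quad 0\le j\le6d/\sigma_0^2 .$$
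For large $k$, (6) and (1) show that there are at most $1+1/\sigma_0\le7k^3$ of these radii, and that all of them exceed $3\sigma_0$ and lie in $(R_{\min},R_{\max})$. Each satisfies $R^k\le e^{3kd/2-k\sigma_0^2}\le ke^{-k\sigma_0^2}$. Taking $k_0\ge7K$, we obtain
$$p\le k^2\mu(T)\le k^7v_0e^{-k\sigma_0^2}. \tag{7}$$

Since $v_0\le F(1)=p$, (7) gives $k\sigma_0^2\le7\log k$. Hence $d\le k^{-4/3}\le1/(50k)$ by (6). Inequality (7) and (A4) also give
$$F\Big(1+\frac1{6\sqrt k}\Big)\ge k^{-7}\Big(1+\frac1{6\sqrt k}\Big)^kp\ge2p .$$
Now (5) and Proposition 3 yield $\eta\le1/4$ and $b\le C\lambda^2k^{-7/6}+\theta/k\le2\theta/k$. ∎

## 4 Comparison with the original statements

In this section $v$, $\beta_s$, $E_{1,r_=}$, $E_{2,r}$ and $\kappa'\ge\kappa$ are as in [1]. We read the gap parameter in [1, (3.6)] as $\delta^2$, as the proofs there do.

**Scales.** The range [1, (3.11)] has margins $1/(6\kappa')$ and requires $r<\sqrt k/\kappa'$, so it implies the first part of (1). Since $\lambda_{\min}\le1\le\lambda$, the upper limits on the scale in both original theorems imply $\kappa\rho\le\lambda$.

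The margin $1/(6k)$ in [1, (3.7)] appears to be a misprint for the margin in [1, (3.11)], which the original proof uses. Theorem 1 also holds under the literal reading, if $c_*$ may depend on $R_{\max}/\sigma_0$. Indeed, the margins $4\sigma_0$ and $\sigma_0$ suffice to reach $k\sigma_0^2/\rho^2\le7\log k$ in our proof, and a large $k_0$ then excludes that case.

**Theorem 1.** The bound in [1, Theorem 1(ii)] and the numerator in its part (iii) both contain the term $\lambda\epsilon r^2/k\ge10\mathcal E$. The denominator there, when positive, is at most $\frac87(\lambda_{\min}^2-\kappa^2\rho^2)\rho^2/k$. So our (ii) and (iii) imply the printed inequalities.

In [1], Theorem 1 is deduced from Theorem 2 by taking $v^2=t^2/(np)<1$, although the estimates behind Theorem 2 require $v\ge1$. Proposition 3 and the argument after it replace that step.

**Theorem 2.** Suppose that
$$v^2\ge C\min(s^2,\,r/\sigma_0). \tag{8}$$
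This is just the original condition $v\ge C$ when $s$ is bounded, or when $r$ is comparable to $\sigma_0$. We have $E_{1,r_=}\ge\lambda\epsilon\rho^2/k$ and
$$E_{2,r}\ge v^2\sigma kr\Big(1+\frac{s^2\sigma_0}r+\sqrt{\log\frac r{3\sigma k}}\Big).$$
Under (8), therefore, $\lambda\epsilon\rho^2/k+E_{2,r}\ge10\mathcal E$. Parts (ii) and (iii) of [1, Theorem 2] follow as above. Part (i) follows when $\kappa^2\rho^2\le\gamma^2$, with $\gamma$ as defined in that theorem. Example 2 shows that (8) cannot simply be omitted.

**The gap.** The original proof derives the sufficient condition [1, (8.10)], which implies our condition $\kappa^2\rho^2\le\gamma^2$. The printed upper limit $r<\lambda/(4\kappa')$ is covered by Corollary 1 when $\gamma^2\ge\lambda^2/16$. In general it is insufficient.

**Example 1.** Let $k=400$, and let $\mu$ be uniform on a large $(k+1)$-dimensional ball centered at $z$. The assumptions of [1] hold at $z$ with $(R_{\min},R_{\max})=(1,3)$, $\kappa=1$, $\lambda=20$, $\lambda_{\min}^2=k/(k+3)$ and any small $\delta$. Fix a large $t$, take $\sigma_0$ and $\epsilon$ small, and then take $D$ large. Then $\kappa'<2$, and $r=2$ lies in the printed range. But $\Sigma$ has exactly $k+1$ nonzero eigenvalues, all equal. By Theorem 1(ii), the largest gap of $\widehat C$ is $\Delta_{k+1}$ with high probability.

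**Example 2.** Let $k=2$ and $D=3$, and let $\mu$ be uniform on a large disc centered at $z$. Take $(R_{\min},R_{\max})=(0,3)$, $\kappa=1/5$, $\lambda=r=1$ and $\lambda_{\min}^2=1/2$. Fix $v$ and small $\delta,\epsilon$, put $t=s^2=\sigma^{-3/2}$, and let $\sigma\to0$. Then $\beta_s\to0$ and the hypotheses of [1, Theorem 2] hold at $z$. That theorem asserts a failure probability of at most $Ce^{-c\sigma^{-3}}$.

However, $\tilde Z$ is farther than $2$ from the plane of the disc with probability at least $e^{-C\sigma^{-2}}$. Since $n=O(\sigma^{-3})$, the observed ball is then empty with conditional probability tending to $1$.

## 5 Overview of previous work

The model, the corrected radius $\rho$, and the observation that noise changes membership mainly near the boundary are due to [1] and to Little's thesis [2]. The role of effective rank is also noted in [1], where it is used for the normal block. We know of no other proof of the theorem. Kaslovsky and Meyer [3] analyze tangent planes by a block expansion, with a noiseless center and with selection before noise.

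Splitting the error of a local covariance into a sampling term and a population term is standard. Arias-Castro, Lerman and Zhang [4] compare local covariances through total variation, and the last step of Proposition 2 is a weighted form of that comparison. Lim, Oberhauser and Nanda [5] condition on membership in the ball, apply matrix concentration, and bound the population term by a Wasserstein distance. Both papers assume bounded noise. Choi [8] allows a noisy center and counts points in a shell, whose width is of the order of the full length of the noise.

Bernstein inequalities with an effective dimension are due to Hsu, Kakade and Zhang [9] and Minsker [10]; we use Tropp's formulation [11]. Maggioni, Minsker and Strawn [6] applied such an inequality to local covariances, and Proposition 1 is a routine application of the same kind. Shen et al. [7] proved subgaussian bounds for the probability that a noisy point enters a ball, and used them for local means. Inequality (9) below is a simple bound of that type.

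What we add is the use of these tools in place of both long arguments of [1], together with the shell estimates that make Theorem 1 uniform in $k$.

## 6 Appendix: Proof of Proposition 1

Both $\Gamma$ and $\widehat\Gamma$ have trace at most $r^2$, so the claim is trivial if $nq<8\ell$. Otherwise, by Chernoff's bound, the number $M$ of selected points is at least $nq/2$ except with probability $e^{-nq/8}\le e^{-\ell}$.

Condition on such a set of selected indices. The selected points are then independent with covariance $\Gamma$. Subtract their expectation to get vectors $W_1,\dots,W_M$ with $|W_i|\le2r$ and average $\overline W$. With $S_i=W_iW_i^T-\Gamma$,
$$\widehat\Gamma-\Gamma=\frac1M\sum_iS_i-\overline W\,\overline W^T,\qquad \|S_i\|\le4r^2,\qquad \mathbb ES_i^2\preceq4r^2\Gamma .$$

Fix a unit vector $u$ and apply Lemma 1 with $H=4Mr^2\big(\Gamma+\frac{r^2}kuu^T\big)$. The rank-one term ensures that $\operatorname{tr}H/\|H\|\le k+1$. Except with probability $8(k+1)e^{-\ell}$,
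$$\Big\|\frac1M\sum_iS_i\Big\|\le C\sqrt{\Big(\|\Gamma\|+\frac{r^2}k\Big)\frac{r^2\ell}M}+C\frac{r^2\ell}M .$$

Finally, $\mathbb E|\overline W|\le r/\sqrt M$, and changing one point changes $|\overline W|$ by at most $2r/M$. The bounded differences inequality gives $|\overline W|^2\le Cr^2\ell/M$ except with probability $e^{-\ell}$. Since $r^2\ell/M\le2a$, the claim follows. ∎

## 7 Appendix: Proof of Proposition 2

We compare the covariances of the same vector $Y$ under the two events
$$A=\{|Y-\tilde Z|\le r\},\qquad A_0=\{|X|\le\rho\}.$$
The second does not involve the noise, so $\operatorname{cov}(Y\mid A_0)=\Sigma+\sigma^2I$.

**Step 1: the events rarely differ outside the shell.** Fix $x$. The function $f=|x+\sigma N-\sigma N_0|$ is $\sqrt2\sigma$-Lipschitz in $(N,N_0)$. Its root mean square is $R_x=\sqrt{|x|^2+2\sigma_0^2}$, and $R_x\le r$ exactly when $|x|\le\rho$. So if $X=x$ and exactly one of $A,A_0$ occurs, then $r$ lies between $f$ and $R_x$. In that case
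$$|f-R_x|\ge|R_x-r|=\big||x|-\rho\big|\,\frac{|x|+\rho}{R_x+r}\ge\frac12\big||x|-\rho\big| .$$
Gaussian concentration gives
$$\mathbb P(A\triangle A_0\mid X=x)\le Ce^{-c(|x|-\rho)^2/\sigma^2}. \tag{9}$$

Let $G=(\rho^2+|Y-m|^2)\,\mathbf 1_{A\triangle A_0}\mathbf 1_{X\notin T}$. Given $X=x$, the first factor has $L^2$ norm at most $C(\rho+|x|)^2$, because $|m|,\sigma_0\le\rho$. Apply Cauchy–Schwarz and (9), and split the integral at the radii $\rho+j\sigma$:
$$\begin{aligned}
\mathbb EG&\le C\int_{T^c}(\rho+|x|)^2e^{-c(|x|-\rho)^2/\sigma^2}\,d\mu\\
&\le Ce^{-cC_0^2\tau^2}\sum_{j\ge1}e^{-c(j-1)^2}(\rho+j\sigma)^2F(\rho+j\sigma).
\end{aligned}$$
By (A2) and $\sigma k\le\rho$,
$$(\rho+j\sigma)^2F(\rho+j\sigma)\le\rho^2p\,(1+j/k)^{2k+2}\le\rho^2p\,e^{3j}.$$
So for a large universal $C_0$ we have $\mathbb EG\le\rho^2pe^{-2\tau^2}$. By Markov's inequality, with probability at least $1-e^{-\tau^2}$,
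$$\mathbb E[G\mid\tilde Z]\le\rho^2pe^{-\tau^2}. \tag{10}$$

**Step 2: comparing variances.** Condition on a value of $\tilde Z$ satisfying (10). For any unit vector $u$, put $U=\langle Y-m,u\rangle$ and $V=u^T\Sigma u+\sigma^2$. Separating the cases $X\in T$ and $X\notin T$ gives
$$\alpha:=\frac{\mathbb P(A\triangle A_0)}p\le\eta+e^{-\tau^2}\le\frac12,\qquad \beta:=\frac{\mathbb E[U^2\mathbf 1_{A\triangle A_0}]}p\le\omega+\sigma^2\eta+\rho^2e^{-\tau^2}.$$
In particular $q\ge p/2$. Both $U$ and $U^2-V$ integrate to zero over $A_0$. Hence
$$u^T\Gamma u-V=\frac{\mathbb E[(U^2-V)(\mathbf 1_A-\mathbf 1_{A_0})]}q-\Big(\frac{\mathbb E[U(\mathbf 1_A-\mathbf 1_{A_0})]}q\Big)^2 .$$
Using Cauchy–Schwarz on the last term,
$$|u^T\Gamma u-V|\le2(\beta+\alpha V)+4\alpha\beta\le4\beta+2\alpha V .$$
Since $\sigma^2\le V\le C\lambda^2\rho^2/k\le C\rho^2$, this is at most $Cb$. Take the supremum over $u$. ∎

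## 8 Appendix: Proof of Proposition 3

Condition (A3) says that moving the center gains little mass. A first difference in the center will bound the mean, and a second difference will bound the second moment of the shell.

Let $\psi\ge0$ be bounded and supported in $\big[1-\frac1k,(1+\frac1{6\sqrt k})^2\big]$, and put $\phi(a)=\int_a^\infty\psi$. By (1) and $k\ge36$, the corresponding radii $\sqrt a$ lie in $(R_{\min},R_{\max})$ and exceed $1/2$. Integrating (A3) against $\psi$ gives, for $|y|\le1$,
$$\int\big[\phi(|x-y|^2)-\phi(|x|^2)\big]\,d\mu\le2|y|\int\psi(a)F(\sqrt a)\,da. \tag{11}$$
Throughout, $u$ is a unit vector and $x_u=\langle x,u\rangle$.

**Step 1: the mean.** By continuity, choose $R\in\big(1,1+\frac1{6\sqrt k}\big]$ with $F(R)=2p$. The annulus $1<|x|\le R$ has mass $p$; let $m'$ be its mean.

In (11), take $\psi=\mathbf 1_{[1,R^2]}$ and $y=hu$, divide by $h$, and let $h\downarrow0$. The boundary spheres are $\mu$-null, so dominated convergence gives $2p\langle m',u\rangle\le4p(R^2-1)$. Thus $|m'|\le1/\sqrt k$.

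The law of total variance gives $\Sigma_R\succeq\frac14(m-m')(m-m')^T$. By (2), therefore,
$$|m|^2\le C\lambda^2/k,\qquad \int_{|x|\le1}x_u^2\,d\mu\le p\,(\|\Sigma\|+|m|^2)\le C\lambda^2p/k. \tag{12}$$

**Step 2: the shell.** Put $w=3d$, $\ L=\sqrt{w/k}\ge w$ and $h=w/4$. Note that $2w+L\le1/k$. Let $\psi$ be the tent function with support $[1-2w-L,\,1+2w]$ and peak value $1$ at $1-2w$. Then $\int\psi\le3L$, and $F(\sqrt{1+2w})\le2p$ by (A2). Consider the second difference
$$J(x)=\tfrac12\phi(|x+hu|^2)+\tfrac12\phi(|x-hu|^2)-\phi(|x|^2+h^2).$$
Average (11) over $y=\pm hu$, and use $\phi(|x|^2)-\phi(|x|^2+h^2)\le h^2\mathbf 1_{|x|^2\le1+2w}$. This gives
$$\int J\,d\mu\le12hLp+2h^2p\le13hLp .$$

Since $|x\pm hu|^2=|x|^2+h^2\pm2hx_u$, Taylor's formula gives $J(x)\ge2h^2x_u^2\inf\phi''$. Here the essential infimum is over the interval with endpoints $|x\pm hu|^2$. There are three cases:

- If $x\in T$, the interval lies in $[1-2w,1+2w]$, where $\phi''=1/(4w)$.
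- If $x\notin T$ and $|x|>1$, it lies in $[1-2w,\infty)$, where $\phi''\ge0$.
- Otherwise we use $\phi''\ge-1/L$.

Consequently
$$\frac{h^2}{2w}\int_Tx_u^2\,d\mu\le\frac{2h^2}L\int_{|x|\le1}x_u^2\,d\mu+13hLp .$$
By (12), $w=4h$ and $w/(kL)=L$, this yields $\int_Tx_u^2\,d\mu\le C\lambda^2Lp$. Finally, (5) and (12) give
$$\omega\le C\lambda^2L+2|m|^2\eta\le C\lambda^2(L+d)\le C\lambda^2\sqrt{d/k}.\qquad∎$$

## 9 Appendix: Results from probability and perturbation theory

**Lemma 1** (Matrix Bernstein inequality [11, Theorem 7.3.1]). *Let $S_i$ be finitely many independent, centered, symmetric random matrices with $\|S_i\|\le L$ and $\sum_i\mathbb ES_i^2\preceq H$, where $H\ne0$. For $y\ge\|H\|^{1/2}+L/3$,*
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge y\Big)\le8\,\frac{\operatorname{tr}H}{\|H\|}\exp\Big(\frac{-y^2/2}{\|H\|+Ly/3}\Big).$$

**Gaussian concentration** [12, Theorem 5.6]. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|f-\mathbb Ef|\ge y)\le2e^{-y^2/(2L^2)}$. In particular $\operatorname{Var}f\le4L^2$. For $f\ge0$ the root mean square is thus within $2L$ of the mean, and
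$$\mathbb P\big(|f-(\mathbb Ef^2)^{1/2}|\ge y\big)\le Ce^{-cy^2/L^2}.$$

**Bounded differences** [12, Theorem 6.2]. If a function $f$ of $M$ independent variables changes by at most $L$ when one variable changes, then $\mathbb P(f\ge\mathbb Ef+y)\le e^{-2y^2/(ML^2)}$.

**Davis–Kahan theorem** [13]. If $S,S'$ are symmetric and $e_k(S)>e_{k+1}(S')$, the largest principal angle between their top $k$-dimensional eigenspaces has sine at most $\|S-S'\|/(e_k(S)-e_{k+1}(S'))$.
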